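# The Input Cost of a Fixed Filtered Error in Prescribed Performance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many low-complexity prescribed performance controllers combine the tracking error and its derivatives into one linear filtered error and push against its sign. This paper determines, up to constant factors, the least input amplitude that this structure needs. The plant is a chain of $n\ge3$ integrators with Lipschitz drift, bounded disturbance, and a control coefficient that has a known positive lower bound but no known upper bound. The initial errors fill a unit box, the performance bound is $\psi_0\exp(-\mu t)+\psi_\infty$ with $\psi_0=\exp(\mu)$, and $\Lambda=\min\{\ln\psi_0,\ln(1/\psi_\infty)\}$ is large. For continuous, possibly adaptive, error feedback that strictly opposes a fixed filtered error, the least amplitude has order $\Lambda^n$. If the filter may be replaced at $m$ preassigned instants, $\Lambda$ is replaced by its $m$-fold logarithm, truncated below at 1. If the filter is fixed but any causal rule may scale the input or switch it off, the order is $\Lambda^{3/2}$ for $n=3$ and $\Lambda^{n-1}$ for $n\ge4$. Approximation-free controllers attain all these orders.

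## I. Introduction

A prescribed performance constraint (PPC) confines the tracking error to a shrinking funnel [1]. A prescribed input constraint (PIC) limits the effort available for doing so. Designs that enforce both come with sufficient feasibility conditions [2]–[4]. When such a condition fails, the cause may lie in the plant, in the estimates, or in the structure of the controller.

Mishra and Jagtap [4] use a particularly simple structure. They form the filtered error $r=(d/dt+a)^{n-1}e$ of sliding control [5], give it a virtual performance constraint (VPC) $\psi_r$, and apply

$$\upsilon=-\frac{2\bar\upsilon}{\pi}\arctan\Big(\frac{\pi}{2\bar\upsilon}\tan\frac{\pi r}{2\psi_r}\Big),\tag{1}$$

where $\bar\upsilon$ is the PIC. The later designs [6], [7] adapt the VPC during saturation, and they also keep the filter fixed.

Some limitations are known. Fuller [8] and Sussmann and Yang [9] showed that saturated linear feedback cannot globally stabilize three or more integrators. Those results concern time-invariant laws. Abdel Aal *et al.* [10] bound the attainable accuracy by the closed-loop gain, which (1) leaves free. Dong, Guo and Berger [11] compute the least input for a second-order example and compare it with a sufficient level for a family of feedbacks. We know of no earlier result that determines the amplitude needed after optimizing over the filter, the VPC and its adaptation.

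This paper does so for plants of order $n\ge3$ whose control coefficient has no known upper bound, as in [4]. The uncertainty bounds and the box of initial errors are fixed, and the logarithmic depth $\Lambda$ of the funnel, defined in (4), is large. The contributions are the following.

1. Among continuous, possibly dynamic, error feedbacks that strictly oppose a fixed filtered error, the least amplitude has order $\Lambda^n$. A suitably tuned law (1) attains it, so no reshaping or adaptation of the VPC improves the order.
2. With $m$ changes of the filter at preassigned instants, the order is $\Lambda_m^n$, where $\Lambda_m$ is the truncated $m$-fold logarithm. The constants do not depend on $m$. Enough changes make the amplitude independent of $\Lambda$, so the growth in item 1 is caused by the controller structure.
3. With a fixed filter and the freedom to switch the input off, the order is $\Lambda^{3/2}$ for $n=3$ and $\Lambda^{n-1}$ for $n\ge4$. These lower bounds allow arbitrary memory and hold even if the control coefficient is known.

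Section II formulates the problem, and Section III gives the controllers. Section IV collects the lemmas from which Section V derives the theorems. Sections VI and VII discuss the results and conclude.

## II. Preliminaries and Problem Formulation

**Notations:** $\|\cdot\|$ is the maximum norm, $D=d/dt$, and $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on $n$ and the bounds $k_l,\bar d,\bar\xi$ below. We write $X\asymp Y$ if $cY\le X\le CY$.

For $n\ge3$, consider

$$\dot\xi_i=\xi_{i+1}\quad(i<n),\qquad \dot\xi_n=f(\xi)+g(\xi)\upsilon+d.\tag{2}$$

The tracking error is $e=\xi_1-\xi_{\mathsf d}$. Put $x=(e,\dots,e^{(n-1)})$ and $\hat x=(e,\dots,e^{(n-2)})$.

**Assumption 1.** The unknown $f$ is Lipschitz with known constant $k_l$, and $f(0)=0$.

**Assumption 2.** The unknown $g$ is continuous and bounded, and $g\ge1$. No upper bound is known.

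**Assumption 3.** The disturbance is piecewise continuous, and $|d|\le\bar d$ for a known $\bar d>0$.

**Assumption 4.** The reference is $C^n$, and its derivatives of orders $0,\dots,n$ are bounded by a known $\bar\xi>0$. The initial error satisfies $\|x(0)\|\le1$.

It follows that

$$e^{(n)}=g\upsilon+w,\qquad |w|\le k_l\|x\|+\bar w,\qquad \bar w=\bar d+(k_l+1)\bar\xi.\tag{3}$$

The PPC is $\psi(t)=\psi_0\exp(-\mu t)+\psi_\infty$ with $\psi_0=\exp(\mu)$. Thus its transient part reaches the size of the initial errors at time 1. Define

$$\Lambda=\Lambda_0=\min\{\ln\psi_0,\ln(1/\psi_\infty)\},\qquad \Lambda_{m+1}=\max\{1,\ln\Lambda_m\}.\tag{4}$$

Throughout, $\Lambda$ exceeds a sufficiently large constant. Directly from (4),

$$\psi(1/2)\ge\exp(\Lambda/2),\qquad \psi(2)\le2\exp(-\Lambda),\qquad \psi(t)\ge\exp(-\Lambda t).\tag{5}$$

A *controller* generates $\upsilon(t)\in[-\bar\upsilon,\bar\upsilon]$ causally from time and the error state $x$. It may be tuned to $\psi$ and the known bounds. It is *feasible* if, for all data satisfying Assumptions 1–4, the closed loop has a solution, every solution extends to $[0,\infty)$, and $|e|<\psi$ along every solution. The data $f=0$, $g=1$, $\xi_{\mathsf d}=0$, $d=\bar d$ show that feasibility requires $\bar\upsilon\ge\bar d$.

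A *filtered error* is a signal

$$r=P(D)e,\qquad P(s)=\lambda_1+\lambda_2s+\dots+\lambda_{n-1}s^{n-2}+s^{n-1},\qquad\lambda_i>0.\tag{6}$$

**Definition 1.** A controller belongs to $\mathcal S_m$ if there are instants $0=t_0<\dots<t_m<t_{m+1}=\infty$ and filtered errors $r_j=P_j(D)e$, all fixed in advance, such that on the *phase* $[t_j,t_{j+1})$

$$\upsilon=\sigma_j(t,x,z),\qquad \dot z=F_j(t,x,z),\qquad r_j\sigma_j<0\ \text{ whenever } r_j\ne0.\tag{7}$$

The state $z$ is finite-dimensional, and $z(0)$ may depend on $x(0)$. The maps $\sigma_j,F_j$ are continuous on a relatively open domain. With each point, this domain contains the segment obtained by moving $x_n$ until $r_j=0$.

**Definition 2.** A causal rule, defined on all error histories, belongs to $\mathcal W$ if there is one filtered error $r$ such that $r\upsilon\le0$ always, and $\upsilon=0$ whenever $r=0$.

The class $\mathcal S_0$ contains (1) with any continuous positive VPC. It also contains the law of [6] with its direction-probing function replaced by a negative gain, and the state feedback of [7] without its rate loop.

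The problem is to find $U(\mathcal S_m)$ and $U(\mathcal W)$, the infima of $\bar\upsilon$ over the feasible controllers in each class.

## III. Controller Design

For $a\ge1$, put $\|x\|_a=\max_{0\le j<n}a^{n-j}|e^{(j)}|$, so that $\|x\|\le\|x\|_a$. For $B\ge1$, let $\mathcal K(a,B,t_*)$ denote the law (1), started at time $t_*$, with

$$r=(D+a)^{n-1}e,\qquad \psi_r(t)=\frac{2^nB}{a}\big[\exp(-a(t-t_*)/2)+\delta\big],\qquad\bar\upsilon=C_*B.\tag{8}$$

The constant $C_*$ comes from Lemma 1. The number $\delta\in(0,1]$ is taken sufficiently small and may depend on $\psi$ and $m$.

**Controller I** belongs to $\mathcal S_m$. For a large constant $A\ge8$, set

$$a_j=2^jA\Lambda_{m-j},\qquad t_j=(1-2^{-j})/4\quad(0\le j\le m),\qquad B=a_0^n.\tag{9}$$

On phase $j$, apply $\mathcal K(a_j,B,t_j)$. Raising the gains as the state shrinks is a familiar device [12], [13]. The schedule (9) will be shown to have optimal order for every $m$.

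**Controller II** belongs to $\mathcal W$. It uses $r=(D+a)^{n-1}e$ with $a=8\Lambda$, and has three stages. Each rule is stated for one sign and mirrored for the other. The constant $M\ge1$ comes from the proof of Lemma 2.

*Stage 1.* Let $K=3\cdot8^nn!$. If $r(0)>0$, apply

$$\upsilon=-(K+k_lM+\bar w)\operatorname{clip}(x_n-1+Kt)\tag{10}$$

until the first zero of $r$. If $r(0)=0$, skip this stage.

*Stage 2, used only for $n=3$.* Let $H=10M\sqrt{3k_l+1}$, $v_0=M\sqrt a/H$ and $\omega=(3k_l+1)/a$. At a zero $t'$ of $r$, put $y(\tau)=a^{3/2}e(t'+\tau/a)/H$. If $|y'(0)|<200$, go to Stage 3. If $y'(0)\ge200$, apply

$$\upsilon=-101Ha^{3/2}\operatorname{clip}\big(100v_0(y''-h)\big)\tag{11}$$

until the next zero of $r$, and repeat. The ramp $h(\tau)$ starts at $y''(0)$, falls with slope $-100$ until it reaches $-1$, and has slope $-\omega$ afterwards. Reducing the speed over successive crossings is in the spirit of the twisting algorithm [14].

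*Stage 3.* From the current time $t_*$, apply $\mathcal K(a,B,t_*)$. Take $B=2^nMa^{n-1}$ for $n\ge4$ and $B=402Ha^{3/2}$ for $n=3$.

On any history where these rules are undefined or violate Definition 2, the input is zero. Lemmas 1 and 2 show that this convention is never invoked in closed loop.

## IV. Preliminaries for the Feasibility Analysis

### A. Estimates for the proposed controllers

The first lemma is a version of the argument in [4] that allows nonzero initial errors.

**Lemma 1.** There is a constant $C_*$ such that, if $\|x(t_*)\|_a\le B$, every solution under $\mathcal K(a,B,t_*)$ exists for all $t\ge t_*$ and satisfies $|r|<\psi_r$ and

$$\|x(t)\|_a\le C_*B\big[\exp(-a(t-t_*)/2)+\delta\big].\tag{12}$$

*Proof.* Let $\beta=a\psi_r$, $p_j=a^{n-j}e^{(j)}/\beta$ and $q=r/\psi_r=\sum_{j<n}\binom{n-1}{j}p_j$. Then $|q(t_*)|\le1/2$ and

$$\dot p_j=a(p_{j+1}+\theta p_j),\qquad \theta=-\dot\beta/(a\beta)\in[0,1/2].$$

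The vector $(p_0,\dots,p_{n-2})$ therefore obeys a linear equation with input $aq$ and matrix $a(A_0+\theta I)$, where $A_0$ is the companion matrix of $(s+1)^{n-1}$. Its transition matrix over a time $T$ has norm at most $C\exp(-aT/4)$.

Hence $\|x\|_a\le C\beta$ as long as $|q|<1$. By (3),

$$\dot q=(a/\beta)(g\upsilon+E),\qquad|E|\le CB.$$

These constants do not depend on $C_*$. For $|q|$ close to 1, the input opposes $q$ and $|\upsilon|\ge C_*B/2$. If $C_*$ is large, then $q\dot q<0$ there. Thus $|q|$ stays away from 1, and the claims follow. ∎

**Corollary 1.1.** Suppose also that $t_*\le1/4$, $a\ge8\Lambda$, $B\le Ca^n$, and $|e|\le C$ on $[0,t_*]$. Then $|e|<\psi$ on $[0,\infty)$.

*Proof.* For $t\le1/2$, we have $|e|\le C<\exp(\Lambda/2)$. For $t\ge1/2$, (12) gives

$$|e|\le C\exp(-2\Lambda t)+C\delta<\tfrac12\exp(-\Lambda t)+\tfrac12\psi_\infty.$$

Now use (5). ∎

**Lemma 2.** Controller II enters Stage 3 at a time $t_*\le1/4$, with $\|x(t_*)\|_a\le B$ and $|e|\le C$ on $[0,t_*]$.

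*Proof.* The input (10) is nonpositive and vanishes when $x_n\le1-Kt$. Hence $|x_n|\le1+K+\int_0^t|w|$ during Stage 1, for $t\le1/8$. Gronwall's inequality gives $\|x\|\le M$, where $M$ depends neither on $g$ nor on the amplitude in (10). This defines $M$.

When $x_n\ge2-Kt$, (10) gives $\dot x_n\le-K$. Thus $x_n\le2-Kt$. If Stage 1 lasted until $t=1/8$, integration would give $e(1/8)\le2-K8^{-n}/n!=-1$. Since

$$|r/a^{n-1}-e|\le2^nM/a,$$

$r(1/8)$ would be negative, a contradiction. So Stage 1 ends earlier. At its end $r=0$, and the same inequality gives $\|x\|_a\le2^nMa^{n-1}$. This settles $n\ge4$.

Let $n=3$. Then $r$ is a positive multiple of $\rho=y+2y'+y''$. After Stage 1, $|y'|\le v_0$ and $|y''|\le1$. Consider an application of (11) that starts with

$$\rho(0)=0,\qquad y'(0)=v\in[200,v_0],\qquad y''(0)\in[-1,2].$$

We analyse (11) as if it ran for $0\le\tau\le2v$, and locate the first zero of $\rho$.

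As long as $\|x\|\le3H\sqrt a$, the contribution of $w$ to $y'''$ is at most $\omega\le1$ in magnitude. So $y''-h$ cannot decrease when it is nonpositive, and cannot increase when it exceeds $1/(100v_0)$. Consequently $0\le y''-h\le1/(100v_0)$. Since $\omega v_0^2=1/100$,

$$-1.1\le y''\le2.1,\qquad \int_0^\tau|y''+1|\le0.045+0.02+0.02<0.1.$$

It follows that $|y'|\le2v_0$ and $|y|\le3v_0^2$. In the original variables, $|e|\le1$, $|\dot e|\le2M$ and $|\ddot e|\le2.1H\sqrt a$. The provisional bound on $\|x\|$ is therefore never reached.

For $0<\tau\le1$, we have $\rho\ge(v-1.1-2.2-100)\tau>0$. Integration also gives

$$|y'-(v-\tau)|\le0.1,\qquad \big|\rho-(v-2)\tau+\tau^2/2\big|\le0.1\tau+4.$$

Hence $\rho>0$ on $[1,2v-5]$ and $\rho(2v-3)<0$. At the first zero, $v-6\le-y'\le v-2$ and $0.9\le-y''\le1.1$. After a change of sign, the argument repeats.

There are at most $v_0/2$ repetitions, so Stage 2 lasts at most $v_0^2/a\le1/100$. It ends with $|y'|<200$, $|y''|\le2$ and $\rho=0$. Thus $\|x\|_a\le402Ha^{3/2}$. ∎

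### B. Oscillations forced by the sign condition

Suppose all roots of $P$ have modulus at least $(n-1)\alpha>0$. Put $y(\tau)=\alpha^ne(\tau/\alpha)/\bar\upsilon$ and $u=\upsilon/\bar\upsilon$. Expanding $P(\alpha s)/P(0)$ over its roots shows that $r$ is a positive multiple of

$$\rho=\sum_{j=0}^{n-1}\kappa_jy^{(j)},\qquad\kappa_0=1,\qquad0<\kappa_j\le\binom{n-1}{j}(n-1)^{-j}\le\frac1{j!}.\tag{13}$$

Call an instant a *launch with speed* $v>0$ if, possibly after replacing $y$ by $-y$,

$$\rho\ge0,\qquad y'=v,\qquad y^{(j)}\ge0\quad(2\le j\le n-1).$$

Such sign patterns are classical in the oscillation theory of $y^{(n)}+p(t)y=0$ [15]. Here the input opposes $\rho$ rather than $y$, and the effect of this difference must be quantified.

**Lemma 3.** Let $y$ be bounded on $[0,\infty)$, with $y^{(n)}=u$, $|u|\le1$ and $u\rho\le0$, where $\rho$ is as in (13). There is $V_n$, depending only on $n$, such that every launch with speed $v\ge V_n$ is followed, after a time $S\ge4$, by a launch whose speed $v_+$ satisfies

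$$v_+\ge(n-5/2)v.\tag{14}$$

For $n=3$, in addition,

$$v_+\ge v-6,\qquad v_+^2\ge v^2-9S.\tag{15}$$

*Proof.* While $y^{(n-1)}\ge0$, we have $y'\ge v$ and $\rho'\ge v-1$. Since $y$ is bounded, $y^{(n-1)}$ takes negative values at some later times. Move the origin to the infimum of those times. Then $\rho(0)\ge0$, and the numbers $b_i=y^{(i)}(0)$ satisfy $b_1\ge v$, $b_i\ge0$ for $i\ge2$, and $b_{n-1}=0$.

On $[0,4]$, we have $\rho'\ge v-C>0$. Let $T>4$ be the first positive zero of $\rho$. It exists, since otherwise $y^{(n-1)}$ would be nonincreasing and somewhere negative, making $y$ unbounded.

Put $\nu(\theta)=-u(T-\theta)\in[0,1]$ and

$$I_j=\int_0^T\frac{\theta^{n-1-j}}{(n-1-j)!}\nu\,d\theta,\qquad Q=\sum_{i=1}^{n-2}\frac{b_iT^i}{i!}\ge4v.$$

Taylor's formula reads $y^{(j)}(T)=\sum_{i=j}^{n-1}b_iT^{i-j}/(i-j)!-I_j$. Insert it into $\rho(T)-\rho(0)\le0$ and discard nonnegative terms. By (13),

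$$Q\le\sum_j\kappa_jI_j\le\int_0^T\frac{(\theta+1)^{n-1}}{(n-1)!}\nu\,d\theta.\tag{16}$$

For each $\eta>0$, the right side is at most $(1+\eta)I_0+C_\eta$, because $\nu\le1$. Thus $I_0\ge\frac{n-3/2}{n-1}Q$ if $V_n$ is large.

Write $(i)_j=i(i-1)\cdots(i-j+1)$. Since $I_j\ge(n-1)_jT^{-j}I_0$, we obtain for $1\le j\le n-1$

$$-y^{(j)}(T)\ge\sum_{i=1}^{n-2}\frac{b_iT^{i-j}}{i!}\Big[(n-\tfrac32)(n-2)_{j-1}-(i)_j\Big].$$

Every bracket is nonnegative, so $T$ is a launch. The term $i=j=1$ gives (14).

For $n=3$, put $J=\int_0^T\theta\nu\,d\theta=b_1+v_+$. By (16),

$$T(v_+-b_1)=TJ-2b_1T\ge J+\int_0^T\big[\theta(T-\theta-3)-1\big]\nu\,d\theta.$$

The bracket is nonnegative for $1\le\theta\le T-4$. Its negative part has integral at most $1$ on $[0,1]$ and at most $9T/2+4$ on $[T-4,T]$. These sum to at most $6T$, so $v_+-b_1\ge J/T-6$. Multiplying by $J$ gives

$$v_+^2-b_1^2\ge J^2/T-6J\ge-9T.$$

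Since $b_1\ge v$ and $S\ge T$, (15) follows. ∎

### C. Motions forced by an unknown control coefficient

Fix a feasible controller in $\mathcal S_m$. A *test motion* is a solution of (7) together with $e^{(n)}=\gamma(t)\upsilon$ and $\|x(0)\|\le1$, where $\gamma:[0,\infty)\to[1,\infty)$ is continuous. Assumption 2 does not allow a time-dependent coefficient, but a standard general-position argument removes this difference.

**Lemma 4.** Every test motion extends to $[0,\infty)$ and satisfies $|e|<\psi$. There is $N$ with $1\le N\le C\bar\upsilon$ such that every test motion satisfies $\|x(t)\|\le N$ whenever $\gamma(t)=1$.

*Proof.* Consider a test motion on $[0,T)$ with $T<\infty$. Its error state extends to a Lipschitz function on $[0,T]$. For a polynomial $p$ of degree less than $2n$, put $\mathbf p=(p,\dots,p^{(n-1)})$.

Suppose $x(t)+\mathbf p(t)=x(t')+\mathbf p(t')$ with $t\ne t'$. Hermite interpolation then determines $p$ as a locally Lipschitz function of $(t,t',\mathbf p(t))$. Since $n+2<2n$, such polynomials form a null set. So there are arbitrarily small $p$ for which $x+\mathbf p$ is injective on $[0,T]$.

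Take $\xi_{\mathsf d}=p$ on $[0,T]$, cut off smoothly afterwards, and take $d=\xi_{\mathsf d}^{(n)}$ and $f=0$. Define $g(x(t)+\mathbf p(t))=\gamma(t)$. By Tietze's theorem, $g$ extends from this compact arc to a bounded continuous function with $g\ge1$.

These data are admissible, and the test motion is a closed-loop error trajectory for them. By feasibility, it satisfies the PPC and has a limit at $T$ in the domain of the controller. Peano's theorem continues it past $T$.

If $\gamma(t)=1$, replace $\gamma$ by 1 after $t$. Then $|e^{(n)}|\le\bar\upsilon$ after $t$, and $|e|<2$ on $[t+1,t+2]$. Inequality (19) of the Appendix gives $\|x(t+1)\|\le C\bar\upsilon$. Integrating backwards bounds $x(t)$. ∎

**Lemma 5.** Let a test motion be given up to a time $t'$ in phase $j$, with $\gamma(t')=1$. Let $q$ lie strictly between $x_n(t')$ and $x_n(t')-r_j(t')$. For every small $\eta>0$, the motion can be continued so that $x_n$ is monotone on $[t',t'+\eta]$ and

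$$|x_n(t'+\eta)-q|\le\bar\upsilon\eta,\qquad\gamma(t'+\eta)=1.$$

We call this continuation a *kick*.

*Proof.* Suppose $r_j(t')>0$; the other sign is symmetric. The segment that moves $x_n$ to $q$ has a compact neighbourhood in the domain on which $\sigma_j\le-\sigma_*<0$. Solve the closed loop with

$$\gamma=1+G(t-t')(t'+\eta-t)\max\{x_n-q,0\}.$$

Then $x_n$ decreases, at a rate at most $\bar\upsilon$ once it is below $q$. All other variables have bounded rates. So the solution stays in the neighbourhood for small $\eta$, uniformly in $G$. The positive part of $x_n-q$ is multiplied by at most $\exp(-G\sigma_*\eta^3/6)$. Take $G$ large. ∎

A *sliding motion* is a function $e$ with continuous $\hat x$ and $\|\hat x(0)\|\le1$ that satisfies $P_j(D)e=0$ on each phase $j$.

**Corollary 5.1.** Every sliding motion satisfies $\|x\|\le N$ and $|e|\le\psi$.

*Proof.* Fix a finite horizon, and start a test motion at $(\hat x(0),0)$. In each phase, alternate two steps. First, if $|r_j|>\eta$, reduce it below $\eta$ by a kick lasting at most $\eta$. Second, use $\gamma=1$ for a time $\eta$ or until the phase ends.

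By Lemma 4, $x$ and $\dot r_j$ are bounded between kicks, uniformly in $\eta$. So $r_j$ is bounded during the first kick of a phase and is $O(\eta)$ afterwards. The vector $\hat x$ obeys a linear equation driven by $r_j$. Hence it converges uniformly to that of the sliding motion as $\eta\to0$, and $x_n$ converges locally uniformly inside each phase. Instants with $\gamma=1$ are at most $\eta$ apart, so both bounds pass to the limit. ∎

**Lemma 6.** Let $t'=\min\{t_1,2\}$. Some sliding motion satisfies $|e(t')|\ge\exp(-C\bar\upsilon^{1/n})$.

*Proof.* Let $s$ be a root of $P_0$ of least modulus. The function

$$e(t)=(1+|s|)^{-n}\exp(-|s|t')\operatorname{Re}\exp(s(t-t'))$$

is the first phase of a sliding motion. A kick from $x(0)=(1,0,\dots,0)$ brings $x_n$ arbitrarily close to $-P_0(0)$, so $|s|^{n-1}\le P_0(0)\le N$. It therefore suffices to show that $|s|t'\le C\bar\upsilon^{1/n}$.

Use the scaling (13) with $\alpha=|s|/(n-1)$. Call a state *$W$-loaded* if $|y|=W$ and $|y^{(j)}|\le W/10$ for $1\le j<n$. Consider such a state with $y=W$; the other sign is symmetric.

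Along the segment that moves $y^{(n-1)}$ to $-W/2$, (13) gives $\rho>W/4$. A kick of scaled duration at most 1 thus brings $y^{(n-1)}$ within 1 of $-W/2$, while changing the other coordinates by at most 1. Now use $\gamma=1$ for a scaled time $T\ge1$. Since $|y^{(n)}|\le1$, at the end

$$\Big|y+\frac{WT^{n-1}}{2(n-1)!}\Big|+\max_{1\le j<n}|y^{(j)}|\le C(WT^{n-2}+T^n).$$

Fix $T$ large and then $W_*$ large, both depending only on $n$. If $W\ge W_*$, the final state is $W'$-loaded with $W'\ge2W$.

The state $x(0)=(1,0,\dots,0)$ is $(\alpha^n/\bar\upsilon)$-loaded. If $\alpha^n/\bar\upsilon<W_*$, then $|s|\le C\bar\upsilon^{1/n}$, as required. Otherwise the construction can be repeated throughout phase 0, and each round of length at most $(T+1)/\alpha$ at least doubles $|e|$. Lemma 4 then gives $2^{\lfloor\alpha t'/(T+1)\rfloor}\le N$. Hence $|s|t'\le C(1+\ln N)\le C\bar\upsilon^{1/n}$. ∎

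**Lemma 7.** For a sliding motion, put $X(t)=1+\ln(N/\|\hat x(t)\|)\in[1,\infty]$. There is a constant $C_1\ge1$ such that

$$\Lambda\le C_1X(2),\qquad X(t'')\le\exp(C_1X(t'))\tag{17}$$

whenever $t'<t''\le2$ lie in the closure of one phase.

*Proof.* Put $\epsilon=\|\hat x(t')\|/N$. We may assume $\epsilon>0$. Apply (19) with $p=n-1$ and $h=c\epsilon\le\epsilon/2$, for small $c$. This gives

$$\max_{[t',t'+h]}|e|\ge cN\epsilon^{n-1}.\tag{18}$$

This estimate holds at any $t'$, even if the interval meets several phases. At $t'=2$, it combines with (5) and Corollary 5.1 to give the first claim.

For the second claim, if $t''-t'\le h$, then $\|\hat x(t'')\|\ge N\epsilon/2$, which suffices. Otherwise choose $t_\circ\in[t',t'')$ with $|e(t_\circ)|\ge cN\epsilon^{n-1}$. Let $s_i$ be the roots of the current filter, and define on this phase

$$R=C\epsilon^{1-n},\qquad\zeta=\prod_{|s_i|>R}(1-D/s_i)\,e.$$

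Since $\|x\|\le N$, we have $|\zeta-e|\le2^nN/R$. Choosing the constant in $R$ large gives $|\zeta(t_\circ)|\ge|e(t_\circ)|/2$.

Moreover, $\prod_{|s_i|\le R}(D-s_i)\zeta=0$. This equation has some order $l\ge1$, because $\zeta\not\equiv0$. The vector $Z=(R^{-i}\zeta^{(i)})_{0\le i<l}$ obeys a linear equation whose matrix has norm at most $CR$. Thus

$$\|Z(t'')\|\ge|\zeta(t_\circ)|\exp(-CR).$$

Each entry of $Z$ is a combination of $e,\dots,e^{(n-2)}$ with coefficients bounded by $C$. Therefore

$$\|\hat x(t'')\|/N\ge c\,\epsilon^{n-1}\exp(-C\epsilon^{1-n}),$$

which implies the second claim. ∎

## V. Feasibility Analysis

**Theorem 1.** Consider (2) with $n\ge3$ under Assumptions 1–4, and a PPC with $\psi_0=\exp(\mu)$. For all sufficiently large $\Lambda$ and all $m\ge0$,

$$U(\mathcal S_m)\asymp\Lambda_m^n.$$

The constants and the threshold on $\Lambda$ do not depend on $m$. Controller I attains this order.

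*Proof.* *Upper bound.* Initially $\|x(0)\|_{a_0}\le B$. Suppose $\|x(t_j)\|_{a_j}\le B$ for some $j<m$. By (4) and (9),

$$1\le a_{j+1}/a_j\le2\exp(\Lambda_{m-j}),\qquad a_j(t_{j+1}-t_j)=A\Lambda_{m-j}/8.$$

Lemma 1 therefore gives

$$\|x(t_{j+1})\|_{a_{j+1}}\le2^n\exp(n\Lambda_{m-j})\,C_*B\big[\exp(-A\Lambda_{m-j}/16)+\delta\big].$$

This is at most $B$ for a large constant $A$ and small $\delta$. By induction, Lemma 1 applies in every phase, and $|e|\le2C_*$ throughout. Since $t_m\le1/4$ and $a_m\ge8\Lambda$, Corollary 1.1 proves feasibility. The amplitude is $C_*A^n\Lambda_m^n$.

*Lower bound.* Take any feasible controller in $\mathcal S_m$ and the sliding motion of Lemma 6. List the filter changes in $(0,2)$, followed by the time 2, as $\tau_0<\dots<\tau_k=2$. Then $k\le m$.

Put $Y_i=2C_1X(\tau_i)\ge1$. Lemmas 6 and 7 give

$$Y_0\le C\bar\upsilon^{1/n},\qquad\Lambda\le Y_k,\qquad\ln Y_{i+1}\le\ln(2C_1)+C_1X(\tau_i)\le Y_i.$$

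By induction, $\Lambda_i\le Y_{k-i}$ for $i\le k$. Hence $\Lambda_m\le\Lambda_k\le C\bar\upsilon^{1/n}$. ∎

Let $\log^*\Lambda$ be the least $m$ with $\Lambda_m=1$.

**Corollary.** In the setting of Theorem 1, the least amplitude over all controllers is $\asymp1$. Within the classes $\mathcal S_m$, this order is attained with $m=\log^*\Lambda$. Any fixed amplitude requires $m\ge\log^*\Lambda-O(1)$, where the last term depends on that amplitude.

*Proof.* The first two claims follow from Theorem 1 and $\bar\upsilon\ge\bar d$. A fixed amplitude bounds $\Lambda_m$, so a bounded number of further steps in (4) reaches 1. ∎

**Theorem 2.** In the setting of Theorem 1,

$$U(\mathcal W)\asymp\begin{cases}\Lambda^{3/2},&n=3,\\ \Lambda^{n-1},&n\ge4.\end{cases}$$

Controller II attains these orders. The lower bounds remain valid if it is known that $f=0$, $g=1$ and $\xi_{\mathsf d}=0$.

*Proof.* Lemma 2 and Corollary 1.1 show that Controller II is feasible. Its amplitude is at most $CB$, which gives the upper bounds.

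For the lower bounds, take a feasible controller in $\mathcal W$, and let $f=0$, $g=1$, $\xi_{\mathsf d}=0$. Suppose its filter has a root $s$ with $|s|\le\Lambda/4$. On $[0,2]$, put

$$e(t)=\min\{1,\bar d\}(1+|s|)^{-n}\exp(-2|s|)\operatorname{Re}\exp(s(t-2)),\qquad d=e^{(n)}.$$

The initial error and the disturbance are admissible. Since $r\equiv0$, the input vanishes, and $e$ is a closed-loop solution. But

$$e(2)\ge c(1+\Lambda)^{-n}\exp(-\Lambda/2)>\psi(2),$$

a contradiction. Hence (13) holds with $\alpha=\Lambda/(4(n-1))$.

Now take $d=0$ and $x(0)=(0,1,0,\dots,0)$. The scaled error $y$ is bounded by feasibility, and time 0 is a launch with speed $v=\alpha^{n-1}/\bar\upsilon$. In the unit of scaled time after any launch with speed $\tilde v$, the function $y$ changes by at least $\tilde v-1$.

Let $n\ge4$. If $v\ge V_n$, then (14) produces launches of unbounded speed, and $y$ is unbounded. Thus $\bar\upsilon>\alpha^{n-1}/V_n$.

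Let $n=3$, and suppose $\bar\upsilon\le\alpha^{3/2}/6$, so that $v^2\ge36\alpha$. By (15) and induction, the successive launches up to scaled time $2\alpha$ have squared speed at least

$$v^2-18\alpha\ge v^2/2\ge V_3^2.$$

The next one has speed at least $v/\sqrt2-6$. Consequently $|y|\ge v/4$ at some scaled time after $2\alpha$. In the original variables, $|e(t)|\ge1/(4\alpha)$ for some $t\ge2$. This contradicts (5). ∎

## VI. Discussion

The table collects the orders of the least amplitude.

| Controller structure | $n=3$ | $n\ge4$ |
|---|---|---|
| Fixed filter, strictly opposed | $\Lambda^3$ | $\Lambda^n$ |
| Fixed filter, input may be switched off | $\Lambda^{3/2}$ | $\Lambda^{n-1}$ |
| Strictly opposed, one preassigned filter change | $(\ln\Lambda)^3$ | $(\ln\Lambda)^n$ |
| Strictly opposed, two preassigned filter changes | $(\ln\ln\Lambda)^3$ | $(\ln\ln\Lambda)^n$ |
| Unrestricted | $1$ | $1$ |

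Applied directly to the present PPC, the feasibility condition of [4, Theorem 1] requires $\bar\upsilon>\mu^n\psi_0$, which is at least exponential in $\Lambda$. The VPC (8) lowers the requirement to order $\Lambda^n$. By Theorem 1, any further gain in order requires leaving $\mathcal S_0$.

Lemma 3 explains the exceptional exponent at $n=3$. For $n\ge4$, a fast crossing of $r=0$ is followed by a faster one. For $n=3$, the scaled speed can fall, but its square falls at a bounded rate. The deadline then requires $(\Lambda^2/\bar\upsilon)^2\le C\Lambda$.

The results are asymptotic in $\Lambda$, and the constants have not been optimized. The lower bound of Theorem 1 uses the absence of a known upper bound on $g$, the preassigned instants, and the restriction to error feedback. Neither theorem covers $n\le2$, nonlinear filtered errors, or laws that probe the control direction.

## VII. Conclusion

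For uncertain integrator chains of order at least three under Assumptions 1–4, matching upper and lower bounds have been proved for the input that filtered-error controllers need in deep funnels. Suitably tuned, the law (1) has the best order among continuous error feedbacks that strictly oppose a fixed filtered error. Permission to switch the input off saves a factor $\Lambda$, or $\Lambda^{3/2}$ at order three. Each preassigned change of the filter replaces $\Lambda$ by its logarithm. The order of $U(\mathcal S_m)$ when $g$ has a known upper bound is left open.

## Appendix: An Interpolation Inequality

Let $\varphi^{(p-1)}$ be Lipschitz with constant $L$ on $[t,t+h]$, where $0<h\le1$. The classical Landau-type estimate used above is

$$\max_{0\le j<p}|\varphi^{(j)}(t)|\le C_p\Big(h^{1-p}\max_{[t,t+h]}|\varphi|+Lh\Big).\tag{19}$$

Indeed, the Taylor polynomial of degree $p-1$ at $t$ is bounded on the interval by $\max|\varphi|+Lh^p$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of this degree. This gives $h^j|\varphi^{(j)}(t)|\le C_p(\max|\varphi|+Lh^p)$, and (19) follows.
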